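# Sighting Distances as Local Bandwidths: Nearly Parametric Estimation of Population Densities under Radial Hazard Models for Line Transect Sampling

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Gerard and Schucany (1999) and others estimate population density by smoothing perpendicular distances near the transect line. This calls for a data-driven bandwidth and gives a mean squared error of order $L^{-4/5}$ on a line of length $L$. We show that both drawbacks can be removed when the distance from the observer is also recorded. We assume a radial hazard model with certain detection on the line, but the hazard is otherwise unspecified and may differ arbitrarily among animals. A weighted density of the sighting angles is then always analytic. This yields an explicit kernel estimator whose relative bias has a bound free of unknown quantities.

Consider a Poisson population of density $D$ in which the sighting distance $R$ of an animal on the line has $E(R)$ and $E(1/R)$ finite. The mean squared error is asymptotic to $D\,E(1/R)\log L/(\pi^2L)$, and normal confidence intervals are asymptotically valid. Both the rate and the constant are locally minimax. Over the same neighborhoods, no estimator based on perpendicular distances alone improves on the order $L^{-4/5}$.

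key words: analytic density, Hayne estimator, heterogeneity, minimax risk, sighting angle

## 1. Introduction

In a line transect survey an observer travels a line of length $L$ and sights $n$ animals. Population density is estimated by $\hat D=n\hat f(0)/(2L)$, where $f$ is the probability density of the perpendicular distances (Buckland et al. 1993). A parametric model for $f$ gives a mean squared error (MSE) of order $1/L$ when it is correct, and generally a persistent bias when it is not. Kernel estimators (Chen 1996, Mack and Quang 1998) need no such model, but with two derivatives of $f$ their MSE has order $L^{-4/5}$. Their best bandwidth also depends on $f''(0)$, which Gerard and Schucany (1999) estimate by a local procedure. Baer et al. (2025) give a nonparametric efficiency theory for a parametric approximation to the target. What one would like is parametric accuracy for $D$ itself without a parametric detection curve.

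Many surveys record the sighting distance $r$ and the sighting angle $\theta$, and then retain only $x=r\sin\theta$. Hayne (1949) used the sighting distances, through $\hat D_H=(2L)^{-1}\sum 1/r_i$. His estimator is unbiased if each animal flushes when the observer comes within a radius peculiar to that animal. Burnham and Anderson (1976) showed that in general one must know the conditional density of $x$ at zero given $r$, and Burnham (1979) supplied a parametric model for this purpose. Hayes and Buckland (1983) studied detection through a hazard depending on distance from the observer, as in Koopman (1956), and found the radial distance estimators unreliable. Later work with both coordinates has used parametric hazards (Skaug and Schweder 1999, Borchers and Cox 2017).

We return to radial hazard models, with no parametric form and with arbitrary unobserved differences among animals. Our main observation is that the geometry of the observer's approach makes the density of $\sin\theta$, weighted by $1/r$, analytic with a universal bound. The rate $n^{-1}\log n$, and exact constants for it, are known when a density is *assumed* to be analytic (Golubev and Levit 1996, Belitser 1998). We borrow the type of kernel and the use of the van Trees inequality from that literature. What is new is that analyticity follows from the detection process, and that mixtures of hazards are rich enough for the resulting constant to be unimprovable.

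Section 2 sets out the model, which assumes certain detection on the line. Section 3 gives the estimator, with its MSE for Poisson populations satisfying two moment conditions. Section 4 gives the matching lower bound. Section 5 treats examples and observers whose attention varies analytically with direction. Formal statements and proofs are collected in the Appendix.

## 2. Radial Hazard Models for Detection

Animals do not move before detection, sightings are made ahead of the observer, and distances are measured exactly. As usual, effects at the ends of the line are ignored. While the distance to an animal falls from $r$ to $r-dr$, the observer travels $\sec\theta\,dr$. An animal not yet seen is detected in this step with probability

$$\{k_0(r)+k_1(r)\sec\theta\}\,dr. \tag{2.1}$$

Here $k_1$ is a sighting hazard per unit of travel, and $k_0$ is a flushing hazard per unit of approach. Both are unknown, and each animal may have its own pair.

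It is convenient to index the approach by $t=\int_r^\infty(k_0+k_1)$, the hazard accumulated by an animal on the line. This also accommodates hazards concentrated at particular distances. The *type* of an animal is a pair of measurable functions on $(0,\infty)$: a nonincreasing $\rho(t)\in(0,\infty)$, which is the distance corresponding to $t$, and $\alpha(t)\in[0,1]$, which is the share $k_1/(k_0+k_1)$. Put

$$c(u)=(1-u^2)^{-1/2},\qquad b_t(u)=1-\alpha(t)+\alpha(t)c(u). \tag{2.2}$$

An animal at perpendicular distance $x$ has hazard $b_t\{x/\rho(t)\}$ in $t$ for as long as $\rho(t)>x$. If it is detected at $t$, its sighting distance is $\rho(t)$.

The animals form a Poisson process of density $D$. Their types are drawn independently from an arbitrary distribution, and they are detected independently. An animal on the line has unit hazard, so it is certain to be seen, at distance $R=\rho(\tau)$ with $\tau$ standard exponential. We assume $E(R)<\infty$ and write

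$$\mu=E(1/R),$$

where expectations include the average over types.

The sightings $(x_i,r_i)$ form a Poisson process. The substitution $x=u\rho(t)$ shows that, for nonnegative or integrable $\chi$,

$$E\sum_{i=1}^n\chi(x_i,r_i)=2LD\;E\int_0^\infty\!\!\int_0^1\chi\{u\rho(t),\rho(t)\}\,\rho(t)\,q_t(u)\,du\,dt, \tag{2.3}$$

where

$$q_t(u)=b_t(u)\exp\left[-\int_0^t b_s\{u\rho(t)/\rho(s)\}\,ds\right].$$

Because $\rho(t)\le\rho(s)$ for $s\le t$,

$$e^{-tc(u)}\le q_t(u)\le c(u)e^{-t}. \tag{2.4}$$

Let $g(x)$ be the probability of detecting an animal at distance $x$ from the line, so that $f(0)=1/\int g$ and $\lambda=E(n)=2LD/f(0)$. Since $b_t\ge1$, we have $g(x)\ge P(R>x)$. Together with (2.4), this gives

$$E(R)\le 1/f(0)\le \tfrac{\pi}{2}E(R). \tag{2.5}$$

Every continuous, nonincreasing, integrable $g$ with $g(0)=1$ occurs in this model: take each $\rho$ to be a constant $R$, with $P(R>x)=g(x)$. Thus the model does not constrain the shape of a monotone detection curve.

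## 3. Sighting Distances as Local Bandwidths

For $T>0$ let $y_i=\operatorname{artanh}(x_i/r_i)$ and define

$$\hat D_T=\frac{1}{\pi L}\sum_{i=1}^n\frac{\sin(Ty_i)}{x_i}, \tag{3.1}$$

where a term with $x_i=0$ is read as $T/r_i$. For small angles $y_i\approx x_i/r_i$. Near the line, (3.1) is therefore the usual reflected kernel estimator, with kernel $\sin v/(\pi v)$ and bandwidth $h_i=r_i/T$. As in the method of Abramson (1982), every observation has its own bandwidth. Here, however, it is measured in the field and needs no pilot estimate.

By (2.3), the values $u_i=\sin\theta_i$, weighted by $1/r_i$, have intensity $2LD\,m(u)$, where

$$m(u)=E\int_0^\infty q_t(u)\,dt,\qquad m(0)=1.$$

Hayne's estimator treats $m$ as constant. It is not constant in general, but the angle enters $q_t$ only through the known function $c$, evaluated at $u$ and at smaller multiples of $u$. As a result $m(\tanh y)$ is analytic in the strip $|\operatorname{Im}y|<\pi/2$, however rough the hazards are. This leads to the bounds

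$$|E\hat D_T-D|\le D\,\varepsilon(T),\qquad \varepsilon(T)=\sqrt{T^2+4}\;e^{1-\pi T/2}, \tag{3.2}$$

$$\operatorname{var}(\hat D_T)\le\frac{D\mu T}{\pi L}, \tag{3.3}$$

which hold for every population in the model and every $L$ and $T$. See Theorem 1 in the Appendix. For example, with $T=5$ the relative bias is always below 0.6%.

The bias bound falls exponentially in $T$, whereas the variance bound grows linearly. No unknown quantity is needed to balance them to first order. Let $\hat D$ denote (3.1) with

$$T=T_n=\pi^{-1}\log\{(n+3)\log^2(n+3)\}. \tag{3.4}$$

If $\mu<\infty$, then as $L\to\infty$

$$E(\hat D-D)^2\sim\frac{D\mu}{\pi^2}\,\frac{\log L}{L}. \tag{3.5}$$

The squared bias is of smaller order than the variance. Hence $\hat D\pm1.96\,\widehat{se}$ is an asymptotic 95% confidence interval, with no bias correction, where

$$\widehat{se}^{\,2}=\frac1{\pi^2L^2}\sum_{i=1}^n\frac{\sin^2(T_ny_i)}{x_i^2}.$$

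These results are Theorem 2 in the Appendix.

The condition $\mu<\infty$ is weaker than the usual smooth shoulder. By Theorem 3 it holds whenever $1-g(x)=O(x^a)$ for some $a>1$. This covers the assumptions of Gerard and Schucany (1999). It also covers all three curves in their simulations, whatever mixture of radial hazards produced them.

## 4. A Minimax Comparison of Density Estimators

Estimator (3.1) uses only one weighted margin of the pairs $(x_i,r_i)$. One might therefore hope that another estimator could remove the logarithm in (3.5), or at least lower the constant. Neither can be done uniformly near any population.

Identify a population with the measure $Q$ equal to $D$ times its distribution of types. Fix a population $Q_0$ with $D_0>0$ and $\mu_0<\infty$. For $\eta>0$, let $\mathcal N_\eta$ consist of all populations obtained from $Q_0$ by adding a subpopulation whose density $D'$ and sighting distance $R'$ on the line satisfy

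$$D'\,E(R'+R'^{-2})\le\eta. \tag{4.1}$$

Such an addition raises each of $D$, $D\mu$ and $DE(R)$ by at most $\eta$. It raises $D\{1-g(x)\}$ by at most $\eta x^2$, so it cannot hide a spike at the line.

Theorem 4 in the Appendix shows that

$$\lim_{\eta\downarrow0}\;\liminf_{L\to\infty}\;\frac{L}{\log L}\,\inf_{\tilde D}\,\sup_{\mathcal N_\eta}E(\tilde D-D)^2=\frac{D_0\mu_0}{\pi^2}, \tag{4.2}$$

where the infimum is over all estimators. The single estimator $\hat D$ attains this value at every such $Q_0$.

Theorem 5 shows that an estimator using only perpendicular distances has maximum MSE over $\mathcal N_\eta$ at least of order $L^{-4/5}$. Discarding the sighting distances therefore multiplies the minimax risk by a factor at least of order $L^{1/5}/\log L$. No method of bandwidth selection can recover this loss.

## 5. Application to Particular Detection Models

For flushing animals $m\equiv1$, and $E\hat D_T=D\tanh(\pi T/4)$. Hayne's estimator is then unbiased, with variance $D\mu/(2L)$. By (3.3), protection against all other radial hazards costs at most a factor $2T/\pi$ in variance.

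For Koopman's inverse cube law, $k_0=0$ and $k_1(r)\propto r^{-3}$. Direct integration gives $m(u)=\{1+c(u)\}/2$. Hayne's estimator now has mean $(1/2+\pi/4)D$, which is 28.5% too large, while

$$E\hat D_T=\tfrac12D\{\tanh(\pi T/4)+\tanh(\pi T/2)\}.$$

Table 1 evaluates these formulas.

Table 1. Relative Bias of $\hat D_T$ in Percent, and the Variance Factor $2T/\pi$

| $T$ | flushing | inverse cube | bound (3.2) | $2T/\pi$ |
|---|---|---|---|---|
| 2 | −8.28 | −4.33 | 33.2 | 1.27 |
| 3 | −1.78 | −0.90 | 8.80 | 1.91 |
| 4 | −0.37 | −0.19 | 2.27 | 2.55 |
| 5 | −0.08 | −0.04 | 0.57 | 3.18 |

Observers often concentrate their attention near the line, in ways that (2.1) does not describe. The rate $\log L/L$ survives if the relative hazard $b_t(u)$ is even, analytic and within $1/4$ of one on a known complex disc $|u|<u_0$, and if $E(R^{-3/2})<\infty$. One applies (3.1) to the sightings with $\sin\theta_i<u_0$, replacing $r_i$ by $u_0r_i$. See Theorem 6 in the Appendix. For small enough $u_0$ the condition on $b_t$ holds for sighting hazards $k(r)A(\theta)$, where $k$ is arbitrary and specific to the animal, and the search pattern $A$ is even, positive and analytic near zero. The function $A$ need not be known.

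## 6. Summary and Discussion

Under radial hazard models with certain detection on the line, and under the Poisson and moment assumptions above, complete ignorance of the hazards and of their variation among animals costs only a logarithmic factor in MSE. That cost is determined exactly, and an explicit estimator attains it in $O(n)$ operations. The bias bound uses only the mean intensity of the animals, so it is unaffected by clustering. The remarks after Theorem 1 treat the variance for clustered populations, and detection curves with no shoulder.

The gain is asymptotic, and we do not claim a smaller MSE at sample sizes near fifty. The benefit there is the guaranteed bias bound. Rounding of small angles, animal movement and imperfect detection on the line are outside the model. The lower bound uses hazards that are not monotone in distance, and we have not determined the best constant for monotone hazards or for the model of Theorem 6.

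## Appendix

Theorems 1 to 5 assume the model of Section 2. We use the integrals

$$\int_0^\infty\frac{\sin Ty}{\sinh y}\,dy=\frac\pi2\tanh\frac{\pi T}{2},\qquad \int_0^\infty\frac{\cos Tv}{\cosh v+\cosh y}\,dv=\frac{\pi\sin Ty}{\sinh y\,\sinh\pi T} \tag{A.1}$$

(Gradshteyn and Ryzhik 2007, 3.981.1 and 3.983.1). With $u=\tanh y$ we have $c(u)=\cosh y$, $du/u=dy/(\sinh y\cosh y)$ and $du/u^2=dy/\sinh^2y$. Write $\zeta_i=2\sin(Ty_i)/(\pi x_i)$, so that $\hat D_T=(2L)^{-1}\sum\zeta_i$.

### Theorem 1

The function $p(y)=m(\tanh y)/\cosh y$ extends to an even analytic function on $|\operatorname{Im}y|<\pi/2$, with $p(0)=1$ and

$$|p(y)|\le1/\cos\gamma\quad\text{whenever }|\operatorname{Im}y|\le\gamma<\pi/2.$$

Moreover, (3.2) and (3.3) hold for all $L>0$ and $T>0$.

Proof:

The map $\tanh$ takes the strip conformally onto the plane slit along $(-\infty,-1]$ and $[1,\infty)$. On that domain $c$ continues analytically as $\cosh(\operatorname{artanh}u)$. For $u$ in the domain and $0\le v\le1$, the point $vu$ is also in the domain, and

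$$|\operatorname{Im}\operatorname{artanh}(vu)|=\tfrac12\{|\arg(1+vu)|+|\arg(1-vu)|\}$$

is nondecreasing in $v$.

Let $u=\tanh y$ with $|\operatorname{Im}y|\le\gamma$. Then $vu=\tanh y'$ with $|\operatorname{Im}y'|\le\gamma$, so

$$\operatorname{Re}c(vu)=\cosh(\operatorname{Re}y')\cos(\operatorname{Im}y')\ge\cos\gamma.$$

Put $\beta(t)=1-\alpha(t)+\alpha(t)\cos\gamma$. It follows that $\operatorname{Re}b_s(vu)\ge\beta(s)$. Since $|\cosh y|\ge\cos\gamma$, we also have $|b_t(u)|\le\beta(t)|\cosh y|/\cos\gamma$. Taking $v=\rho(t)/\rho(s)$ gives

$$\left|\frac{q_t(\tanh y)}{\cosh y}\right|\le\frac{\beta(t)}{\cos\gamma}\exp\left\{-\int_0^t\beta(s)\,ds\right\}.$$

The right side is free of $y$ and integrates over $t$ to $1/\cos\gamma$ for every type. The function inside the modulus is even and analytic in $y$, and equals $e^{-t}$ at $y=0$. The assertions about $p$ follow by dominated integration.

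By (2.3),

$$\frac{E\hat D_T}{D}=\frac2\pi\int_0^1\frac{\sin Ty}{u}\,m(u)\,du=\int_{-\infty}^\infty\frac{\sin Ty}{\pi\sinh y}\,p(y)\,dy=\frac1{\pi i}\,\mathrm{p.v.}\!\int_{-\infty}^\infty\frac{e^{iTy}p(y)}{\sinh y}\,dy.$$

Move the contour to $\operatorname{Im}y=\gamma$. The integrand decays exponentially at both ends, and the pole at zero contributes half its residue. Hence

$$\frac{E\hat D_T}{D}=p(0)+\frac1{\pi i}\int_{\operatorname{Im}y=\gamma}\frac{e^{iTy}p(y)}{\sinh y}\,dy. \tag{A.2}$$

Now $|\sinh(s+i\gamma)|\ge\sin\gamma\cosh s$ and $\int_{-\infty}^\infty\operatorname{sech}s\,ds=\pi$. The last term of (A.2) therefore has modulus at most $2e^{-T\gamma}/\sin2\gamma$. Choose $2\gamma=\pi-\arctan(2/T)$. Then $\sin2\gamma=2/\sqrt{T^2+4}$ and $T\gamma\ge\pi T/2-1$, which proves (3.2).

Integration by parts and (A.1) give

$$\int_0^\infty\frac{\sin^2(Ty)\cosh y}{\sinh^2y}\,dy=T\int_0^\infty\frac{\sin2Ty}{\sinh y}\,dy\le\frac{\pi T}2.$$

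By (2.3) and (2.4), it follows that for any function $\varphi\ge0$,

$$E\sum_i\zeta_i^2\varphi(r_i)\le\frac{4LDT}{\pi}\,E\{\varphi(R)/R\}. \tag{A.3}$$

For a Poisson process $\operatorname{var}(\sum\zeta_i)=E\sum\zeta_i^2$, so $\varphi\equiv1$ gives (3.3). ∥

*Remark 1.* Suppose that sightings with $r_i\le r_0$ are dropped. The same proof applies with the indicator of $\rho(t)>r_0$ inserted in $m$, and now $p(0)=P(R>r_0)$. The relative bias is at most $\varepsilon(T)+P(R\le r_0)$, and (3.3) holds with $E(R^{-1};R>r_0)$ in place of $\mu$. If only $1-g(x)=O(x)$, take $r_0=1/L$ and $T=\log L$. Theorem 3 then gives an MSE of $O(L^{-a'})$ for every $a'<1$, although there need be no shoulder.

*Remark 2.* Suppose that the positions form a stationary process with covariance density $\Gamma(x,z)$, where $z$ runs along the line and $\bar\Gamma=\sup_x\int|\Gamma(x,z)|\,dz<\infty$. Let types and detections be independent as before. Then $\operatorname{var}(\hat D_T)$ gains a term from pairs of animals. Since $0\le p\le1$ on the real line, this term is at most

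$$\frac{\bar\Gamma}{L}\left(\frac2\pi\int_0^\infty\frac{|\sin Ty|}{\sinh y}\,dy\right)^2=O\!\left(\frac{\log^2T}{L}\right).$$

It is negligible beside (3.3) as $T\to\infty$.

### Theorem 2

Suppose that $\mu<\infty$. There is an absolute constant $C$ such that, for every $L$,

$$E(\hat D-D)^2\le\frac{D\mu}{L}\left(\frac{T_{\lambda+1}}{\pi}+C\right), \tag{A.4}$$

where $T_{\lambda+1}$ is (3.4) evaluated at $\lambda+1$. For a fixed population, as $L\to\infty$, (3.5) holds and $(\hat D-D)/\widehat{se}$ converges in distribution to $N(0,1)$.

Proof:

Given $n$, the sightings are independent, with a common distribution that does not depend on $L$. Dividing the results of Theorem 1 by $\lambda=2LD/f(0)$ gives, for one sighting and any $T$,

$$|E\zeta-f(0)|\le f(0)\varepsilon(T),\qquad E\{\zeta^2\varphi(r)\}\le\frac{2f(0)T}{\pi}E\{\varphi(R)/R\}. \tag{A.5}$$

Thus $\operatorname{var}(\hat D\mid n)\le D\mu\,nT_n/(\pi L\lambda)$. Since $n$ is Poisson and $T_n$ is concave in $n$,

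$$E(nT_n)=\lambda E(T_{n+1})\le\lambda T_{\lambda+1}.$$

Also,

$$|E(\hat D\mid n)-D|\le D\{|n/\lambda-1|+n\varepsilon(T_n)/\lambda\}.$$

By (3.4), $n\varepsilon(T_n)^2$ is bounded by an absolute constant. The mean square of the right side is therefore at most a constant multiple of $D^2/\lambda=Df(0)/(2L)$. By (2.5), $f(0)\le1/E(R)\le\mu$. This proves (A.4), and shows that $E(\hat D\mid n)-D=O_p(L^{-1/2})$.

Next, the substitution $v=Ty$ in (2.3) gives

$$\frac{E\zeta^2}{T}=\frac{4f(0)}{\pi^2}\,E\int_0^\infty\!\!\int_0^\infty\frac{\sin^2v}{T^2\sinh^2(v/T)}\,\frac{q_t\{\tanh(v/T)\}}{\rho(t)}\,dv\,dt.$$

Fatou's lemma and (A.5) show that this tends to $2f(0)\mu/\pi$ as $T\to\infty$.

Since $\coth y\le1+1/y$, we have $|\zeta|\le(1+T)/r$. For fixed $d>0$, the event $|\zeta|>d\sqrt{nT_n}$ therefore forces $r<(1+T_n)/(d\sqrt{nT_n})$, and this bound tends to zero. By (A.5) and $\mu<\infty$,

$$E(\zeta^2;\,|\zeta|>d\sqrt{nT_n})=o(T_n).$$

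This is Lindeberg's condition, since $E\zeta$ is bounded. Hence $\sum(\zeta_i-E\zeta)/\sqrt{nE\zeta^2}$ is asymptotically standard normal as $n\to\infty$. Truncation and Chebyshev's inequality also give $\sum\zeta_i^2/(nE\zeta^2)\to1$ in probability.

Because $n/\lambda\to1$ in probability, both statements hold unconditionally, and $\widehat{se}^{\,2}$ is equivalent in probability to $D\mu\log L/(\pi^2L)$. The term $E(\hat D\mid n)-D$ is negligible on this scale, which proves asymptotic normality. Fatou's lemma now gives the lower bound in (3.5), and (A.4) gives the upper bound. ∥

### Theorem 3

If $1-g(x)=O(x^a)$ as $x\to0$ for some $a>0$, then $P(R\le r)=O(r^{a'})$ for every $a'<a$. In particular, $\mu<\infty$ if $a>1$.

Proof:

Fix a type and let $t_r$ be the length of the interval $\{t:\rho(t)>r\}$. For this type, the probability that $R\le r$ is $e^{-t_r}$. An animal at distance $x$ is missed with probability $e^{-J(x)}$, where

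$$J(x)\le\int_{\rho(t)>x}c\{x/\rho(t)\}\,dt.$$

Fix $M>1$ and average over $x\in[r,Mr]$ with density $1/(x\log M)$. Since $\int_0^1\{c(u)-1\}\,du/u=\log2$, the average of $J$ is at most $\kappa t_r$, where $\kappa=1+\log2/\log M$. Jensen's inequality, applied over types and then over $x$, gives

$$P(R\le r)^\kappa\le E(e^{-\kappa t_r})\le\sup_{x\le Mr}\{1-g(x)\}=O(r^a).$$

Taking $M$ large brings $\kappa$ arbitrarily close to one. ∥

### Theorem 4

Let $Q_0$ have $D_0>0$ and $\mu_0<\infty$, and let $\eta>0$. Then

$$\liminf_{L\to\infty}\frac L{\log L}\inf_{\tilde D}\sup_{\mathcal N_\eta}E(\tilde D-D)^2\ge\frac{D_0\mu_0}{\pi^2},$$

where the infimum is over all estimators based on the sightings, and

$$\limsup_{L\to\infty}\frac L{\log L}\sup_{\mathcal N_\eta}E(\hat D-D)^2\le\frac{D_0\mu_0+\eta}{\pi^2}.$$

Proof:

On $\mathcal N_\eta$ we have $D\mu\le D_0\mu_0+\eta$, and $\lambda/L$ is bounded by (2.5). The upper bound follows from (A.4).

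For the lower bound we construct a one-parameter family in $\mathcal N_\eta$ and bound its Fisher information. Fix $0<\xi<1$ and put

$$T=(1-\xi)\pi^{-1}\log L,\qquad\sigma=T^{-3},\qquad\delta_0=TL^{-1/2},\qquad\psi(u)=\frac{\sin Ty}{T\sinh y},$$

where $u=\tanh y$ and $L$ is large enough that $T>1$.

*Step 1: a Laplace representation of $\psi$.* Let

$$K_{iT}(w)=\frac12\int_{-\infty}^\infty e^{-w\cosh v+iTv}\,dv,\qquad w>0.$$

This is the modified Bessel function of imaginary order, and it is real. Define the signed measure $\nu(dw)=(\pi T)^{-1}\sinh(\pi T)K_{iT}(w)\,dw$. Fubini's theorem and (A.1) give

$$\int_0^\infty e^{-wc(u)}\,\nu(dw)=\psi(u). \tag{A.6}$$

Moving the contour in $K_{iT}$ to $\operatorname{Im}v=\gamma<\pi/2$ yields

$$\int_0^\infty|K_{iT}(w)|\,dw\le\frac{e^{-T\gamma}}2\int_{-\infty}^\infty\frac{ds}{\cos\gamma\cosh s}=\frac{\pi e^{-T\gamma}}{2\cos\gamma}.$$

With $\gamma=\pi/2-1/T$, the total variation of $\nu$ therefore satisfies

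$$\|\nu\|\le\frac{e^{1+\pi T/2}}{4T\sin(1/T)}\le e^{\pi T/2}.$$

*Step 2: a signed mixture of types.* Let $F(r)$ be the type with $\alpha\equiv1$ and $\rho\equiv r$. It is seen at distance $r$ whenever $x<r$. Let $S(r,w)$ be the type with $\alpha\equiv1$, $\rho(t)=r$ for $t\le w$, and $\rho(t)=\sigma r$ for $t>w$. At $x=ur$ with $u<1$, this type is seen at distance $r$ with probability $1-e^{-wc(u)}$. Otherwise it is seen at distance $\sigma r$ if $u<\sigma$, and is missed if $u\ge\sigma$.

Identify each type with the unit mass at that type, and define

$$\Delta_r=F(\sigma r)+\int\{F(r)-S(r,w)\}\,\nu(dw),$$

$$\bar\Delta_r=F(\sigma r)+\int\{F(r)+S(r,w)\}\,|\nu|(dw).$$

The signed measure $\Delta_r$ has total mass one. By (A.6), its signed probability of a sighting at $x=ur$ is

$$\psi(u)\ \text{ at distance }r,\qquad\{1-\psi(u)\}\,1(u<\sigma)\ \text{ at distance }\sigma r. \tag{A.7}$$

*Step 3: the family.* Fix $t_1<\infty$ and $0<r_0<1$. For a pair $z=(\omega,t)$, where $\omega$ is a type, write $r_z=\rho_\omega(t)$. Let $Z=\{z:t\le t_1,\ r_0\le r_z\le1/r_0\}$ and

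$$V=\int_Zr_z^{-1}e^{-t}\,dt\,Q_0(d\omega).$$

Then $V$ increases to $D_0\mu_0$ as $t_1\to\infty$ and $r_0\to0$, so we may assume $V>0$. Let $G(dz)=(Vr_z)^{-1}e^{-t}\,dt\,Q_0(d\omega)$, a probability measure on $Z$. For $|\delta|\le\delta_0$ define

$$Q^\delta=Q_0+\int_Z\left\{T^{-1/3}F(r_z)+T^{-7}F(\sigma r_z)+\delta_0\bar\Delta_{r_z}+\delta\Delta_{r_z}\right\}G(dz).$$

The measure in braces is nonnegative. The population density of $Q^\delta$ equals $\delta$ plus a quantity not depending on $\delta$. For the added animals, the left side of (4.1) is

$$O\left(T^{-1/3}+T^{-7}\sigma^{-2}+\delta_0e^{\pi T/2}\sigma^{-2}\right)=O\left(T^{-1/3}+T^7L^{-\xi/2}\right).$$

Hence the whole family lies in $\mathcal N_\eta$ for large $L$.

*Step 4: Fisher information.* We attach a label to each sighting and reveal it to the statistician, which can only reduce the minimax risk. A sighting of an animal from $Q_0$ receives the label $(z,1)$, where $z$ records its type and the value of $t$ at detection. A sighting of an added animal generated from $z$ receives the label $(z,1)$ if it occurs at distance $r_z$, and $(z,2)$ if it occurs at distance $\sigma r_z$. The label and $u=x/r_z$ determine $(x,r)$.

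The labeled sightings form a Poisson process, and the part with $z\notin Z$ does not depend on $\delta$. On $Z$, let $\Lambda_1$ and $\Lambda_2$ be the intensities for the two kinds of label with respect to $2Lr_z\,du\,G(dz)$. By (2.3), (2.4) and (A.7),

$$\Lambda_1\ge Vr_ze^{-t_1\{c(u)-1\}}+T^{-1/3},\qquad\partial\Lambda_1/\partial\delta=\psi(u)\qquad(0\le u<1),$$

$$\Lambda_2\ge T^{-7},\qquad\partial\Lambda_2/\partial\delta=1-\psi(u)\qquad(0\le u<\sigma).$$

The Fisher information of a Poisson process is the integral of $(\partial\Lambda/\partial\delta)^2/\Lambda$. Split the integral for $\Lambda_1$ at $u_1=T^{-1/3}$. This gives

$$\frac{I(\delta)}{2L}\le\frac{e^{t_1\{c(u_1)-1\}}}{V}\int_0^{u_1}\psi^2\,du+\frac{T^{1/3}}{r_0}\int_{u_1}^1\psi^2\,du+\frac{T^7}{r_0}\int_0^\sigma(1-\psi)^2\,du.$$

Since $du\le dy$ and $\sinh y\ge y$, the first integral is at most $\pi/(2T)$, and the exponential factor tends to one. Since $|\psi|\le1/(Tu)$, the second term is $O(T^{-4/3})$. Since $|1-\psi|\le(T^2+1)y^2/6$, the third term is $O(T^{11}\sigma^5)=O(T^{-4})$. Therefore

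$$\sup_{|\delta|\le\delta_0}I(\delta)\le\frac{\pi L}{VT}\{1+o(1)\}.$$

*Step 5: conclusion.* The intensities have finite mass, are affine in $\delta$, and have bounded logarithmic derivatives. The van Trees inequality (Gill and Levit 1995) therefore applies. With the prior density $\delta_0^{-1}\cos^2\{\pi\delta/(2\delta_0)\}$, it states that every estimator $\tilde\delta$, randomized or not, satisfies

$$\sup_{|\delta|\le\delta_0}E(\tilde\delta-\delta)^2\ge\left\{\sup_\delta I(\delta)+\pi^2/\delta_0^2\right\}^{-1}.$$

Here $\delta_0^{-2}=L/T^2=o(L/T)$, and estimating $D$ in this family is the same as estimating $\delta$. The minimax risk is thus at least

$$\frac{VT}{\pi L}\{1+o(1)\}=\frac{(1-\xi)V\log L}{\pi^2L}\{1+o(1)\}.$$

Finally let $\xi\to0$, $t_1\to\infty$ and $r_0\to0$. ∥

### Theorem 5

Under the conditions of Theorem 4,

$$\liminf_{L\to\infty}L^{4/5}\inf_{\tilde D}\sup_{\mathcal N_\eta}E(\tilde D-D)^2>0$$

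when the infimum is restricted to functions of $n$ and $x_1,\dots,x_n$.

Proof:

Let $h=L^{-1/5}\le1$ and $\delta=\eta h^2/5$. Add to $Q_0$, at density $\delta$, animals of type $F(hW)$, where $W$ has a fixed smooth density on $[1/2,1]$. Then (4.1) holds.

The intensity of the perpendicular distances changes from $2LD_0g_0(x)$ to $2L\{D_0g_0(x)+\delta P(hW>x)\}$. For large $L$ we have $g_0(x)\ge P(R>x)\ge1/2$ on $[0,h]$. The Kullback–Leibler divergence between the two Poisson processes is therefore at most

$$B=4L\delta^2h/D_0=4\eta^2/(25D_0).$$

Any test between two distributions with divergence at most $B$ has an error probability of at least $e^{-B}/4$ under one of them (Tsybakov 2009, Theorem 2.2). Hence one of the two mean squared errors is at least $\delta^2e^{-B}/16$, which is a positive multiple of $L^{-4/5}$. ∥

### Theorem 6

In the model of Section 2, replace (2.2) by arbitrary nonnegative measurable functions $b_t(u)$ with $b_t(0)=1$, which may differ among animals. Suppose there is a known $u_0\in(0,1]$ such that each $b_t$ agrees on $[0,u_0)$ with an even analytic function on the disc $|u|<u_0$, satisfying $|b_t-1|\le1/4$ there. Suppose also that $\mu_*=\{E(R^{-3/2})\}^{2/3}<\infty$.

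Let $\hat D_T^*$ be (3.1) with $y_i=\operatorname{artanh}\{x_i/(u_0r_i)\}$, summed over the sightings with $x_i<u_0r_i$. Then

$$|E\hat D_T^*-D|\le\tfrac53De^{-\pi T/4},\qquad\operatorname{var}(\hat D_T^*)\le\frac{2D\mu_*T}{\pi u_0L}.$$

In particular, $T=(2/\pi)\log L$ gives an MSE of $O(\log L/L)$.

Proof:

Formula (2.3) remains valid. On the disc, $|q_t(u)|\le\frac54e^{-3t/4}$, so $m$ is even and analytic there, with $m(0)=1$ and $|m|\le5/3$. The map $u=u_0\tanh y$ takes the strip $|\operatorname{Im}y|<\pi/4$ onto the disc. Hence (A.2) holds for $\hat D_T^*$ with $p(y)=m(u_0\tanh y)/\cosh y$ and $\gamma<\pi/4$.

For $y=s+i\gamma$ we have $|\sinh y\cosh y|\ge\frac12\sin2\gamma\cosh2s$. The relative bias is therefore at most $\frac53e^{-T\gamma}/\sin2\gamma$, and we let $\gamma$ increase to $\pi/4$.

For the variance, Hölder's inequality gives, for $0\le u<u_0$,

$$E\int_0^\infty\frac{q_t(u)}{\rho(t)}\,dt\le\tfrac54E(e^{\tau/4}/R)\le\tfrac54\,4^{1/3}\mu_*\le2\mu_*.$$

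Since $du/u^2=dy/(u_0\sinh^2y)$, formula (2.3) yields

$$\operatorname{var}(\hat D_T^*)\le\frac{4D\mu_*}{\pi^2u_0L}\int_0^\infty\frac{\sin^2Ty}{\sinh^2y}\,dy\le\frac{2D\mu_*T}{\pi u_0L}.\quad\|$$

## References

Abramson, I. S. (1982). On bandwidth variation in kernel estimates: a square root law. *Annals of Statistics* **10**, 1217-1223.

Baer, B. R., Thomas, L., and Buckland, S. T. (2025). A foundation for the distance sampling methodology. arXiv:2504.12439.

Belitser, E. (1998). Efficient estimation of analytic density under random censorship. *Bernoulli* **4**, 519-543.

Borchers, D. L. and Cox, M. J. (2017). Distance sampling detection functions: 2D or not 2D? *Biometrics* **73**, 593-602.

Buckland, S. T., Anderson, D. R., Burnham, K. P., and Laake, J. L. (1993). *Distance Sampling*. London: Chapman and Hall.

Burnham, K. P. (1979). A parametric generalization of the Hayne estimator for line transect sampling. *Biometrics* **35**, 587-595.

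Burnham, K. P. and Anderson, D. R. (1976). Mathematical models for nonparametric inferences from line transect data. *Biometrics* **32**, 325-336.

Chen, S. X. (1996). A kernel estimate for the density of a biological population by using line transect sampling. *Applied Statistics* **45**, 135-150.

Gerard, P. D. and Schucany, W. R. (1999). Local bandwidth selection for kernel estimation of population densities with line transect sampling. *Biometrics* **55**, 769-773.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1**, 59-79.

Golubev, Y. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. *Mathematical Methods of Statistics* **5**, 357-368.

Gradshteyn, I. S. and Ryzhik, I. M. (2007). *Table of Integrals, Series, and Products*, 7th edition. Amsterdam: Academic Press.

Hayes, R. J. and Buckland, S. T. (1983). Radial-distance models for the line-transect method. *Biometrics* **39**, 29-42.

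Hayne, D. W. (1949). An examination of the strip census method for estimating animal populations. *Journal of Wildlife Management* **13**, 145-157.

Koopman, B. O. (1956). The theory of search. II. Target detection. *Operations Research* **4**, 503-531.

Mack, Y. P. and Quang, P. X. (1998). Kernel methods in line and point transect sampling. *Biometrics* **54**, 606-619.

Skaug, H. J. and Schweder, T. (1999). Hazard models for line transect surveys with independent observers. *Biometrics* **55**, 29-36.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.
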